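\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\fl}{\operatorname{fl}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mh}{\mathcal{M}_h}
\newcommand{\B}{\mathcal{B}}
\newcommand{\rel}{\mathrm{rel}}

\title{Finite element solutions with rounded stiffness matrices:\\
Sharp error bounds on typical meshes and the critical precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

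\begin{abstract}
Rounding a finite element (FE) stiffness matrix with unit roundoff $u$ can change the solution by $uh^{-2}$, where $h$ is the mesh size. We show that under round-to-nearest this is exceptional, and we find the typical error without any probabilistic model of the arithmetic. We consider the Dirichlet Poisson problem, equispaced Lagrange elements of fixed degree, and a matrix that is computed in precision $u^2$, rounded once, and inverted exactly. Move the interior vertices of any quasi-uniform simplicial mesh by at most a fixed small multiple of $h$. For all but a vanishing fraction of the resulting meshes, the energy-norm error has exact order $\eps=u/h$ in three dimensions and $\eps=(u/h)\sqrt{\log(1/h)}$ in two, as long as $\eps$ is small. The method converges if and only if $\eps\to0$. If $\eps$ has a positive limit, the rounding errors act as a bounded potential. In two dimensions this potential has a definite sign: the method solves a Helmholtz equation instead of the Poisson equation, and the matrix is indefinite when the limit is large. If the basis is randomly rescaled before rounding, the same conclusions hold on every quasi-uniform mesh, with a definite sign in both dimensions.
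\end{abstract}

\section{Introduction}
\label{sec:intro}

Current processors favour short floating-point formats, and finite element (FE) codes can save much time and memory by using them. Croci and Wells \cite{CW} analysed the rounding errors in FE cell kernels and assembly. They designed mixed-precision kernels whose matrices are accurate, in the max norm, to the unit roundoff $u$ of the short format. The question behind their work is whether such computations are accurate enough to be useful. This is a question about the FE \emph{solution}, and a bound on the matrix entries does not settle it. In this paper we settle it, up to constants, for the Poisson problem on typical meshes when the matrix is computed in high precision and stored in low precision.

The classical answer multiplies $u$ by the condition number of the matrix, which gives $uh^{-2}$ on a mesh of size $h$. This reasoning goes back to the early FE literature \cite{Fried,Melosh}, and it sets the matrix precision in modern mixed-precision multigrid methods \cite{TBM}. It guarantees nothing unless $u\lesssim h^2$, and it asks for $u\lesssim h^{p+2}$ if elements of degree $p$ are to keep their order. The bound is attained on some meshes (Section \ref{sub:uniform}), so no worst-case analysis can improve it.

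It is known that the condition number can be pessimistic \cite{Alvarez}. Babu\v{s}ka and S\"oderlind \cite{BS} obtained the growth rate $uh^{-3/2}$ for direct solvers in one dimension by modelling the rounding errors as independent variables of mean zero. Hypotheses of this kind also underlie probabilistic rounding error analysis \cite{HM}. Stochastic rounding enforces a version of them \cite{CHM}. It leads to much smaller errors for the heat equation \cite{CG}, and it makes matrix concentration inequalities available \cite{Tropp}. Most hardware, however, rounds to nearest, and then the errors are deterministic functions of the mesh. Recent work estimates the errors in the assembled entries a posteriori \cite{HKCZ}. We know of no earlier a priori bound below $uh^{-2}$ for a stiffness matrix rounded to nearest, and of no description of what the method computes when the precision runs out.

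Let $d\in\{2,3\}$ be the dimension and set
\begin{equation}
\label{eq:eps}
\eps=\frac uh\sqrt{\log(1/h)}\quad(d=2),\qquad\qquad \eps=\frac uh\quad(d=3).
\end{equation}
We work with the Dirichlet Poisson problem and equispaced Lagrange elements of any fixed degree $p$. The matrix is computed in precision $u^2$ and rounded to nearest once, and the linear system is solved exactly. A statement holds for \emph{typical meshes} if it holds for all but a vanishing fraction, as $h\to0$, of the meshes obtained by moving the interior vertices of a given quasi-uniform simplicial mesh by at most $\sigma h$. Here $\sigma>0$ is small and fixed. Our contributions are the following.
\begin{itemize}
\item We prove that, averaged over these meshes, round-to-nearest has bias $O(u^2)$ in each entry away from the boundary, and that the errors of neighbouring entries do not cancel (Theorem \ref{th:RN}). Both facts are derived from the way in which the entries depend on the vertices.

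\item We show that on typical meshes the energy-norm error of the solution has exact order $\eps$ when $\eps$ is small (Theorems \ref{th:upper} and \ref{th:lower}). The upper bound fails for a fraction $O(e^{-1/h})$ of the meshes if $d=3$, and $O(h)$ if $d=2$. The method converges if and only if $\eps\to0$, so to leading order it needs half as many significand bits as the classical bound requires. It keeps the order $h^p$ if and only if $\eps=O(h^p)$. We also give an $L^2$ upper bound for convex domains and an upper bound for graded tetrahedral meshes.

\item We describe the critical regime $\eps\to\tau>0$ (Theorem \ref{th:limit}). The rounded matrix then approximates $-\Delta-V$ for a potential with $|V|\lesssim\tau^2$. If $d=2$, then $V$ lies between two positive multiples of $\tau^2$. Every eigenvalue is therefore shifted downwards, although the rounding errors are unbiased to first order, and the matrix is indefinite for large $\tau$.

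\item We show that a random rescaling of the basis gives the same results on \emph{every} quasi-uniform mesh, with $V>0$ in both dimensions. For the seven-point stencil we compute $V$ exactly. After this rescaling, the energy-norm upper bound also covers the hardware-accelerated kernels of \cite{CW}. It holds for fully reduced-precision kernels as well, if they use stochastic rounding and tabulated gradients that sum to zero.
\end{itemize}

Several ideas come from other fields. A rounded random variable with a regular density has a bias of second order; this goes back to Sheppard's corrections, and \cite{Chen} treats floating-point grids. Random rescaling is a multiplicative form of dithering \cite{Schuchman}. That a large oscillating potential of mean zero leaves a deterministic term in the limit is known in homogenization \cite{Bal,GuBal}, and the two-dimensional logarithm appears in the renormalization of the Anderson Hamiltonian \cite{AC}. We pass to the limit with Tartar's oscillating test functions, as in \cite{CM}.

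The rest of the paper is organized as follows. Section \ref{sec:background} collects notation and standard estimates, and Section \ref{sec:algorithms} states the algorithms. Section \ref{sec:analysis} contains the rounding error analysis. Section \ref{sec:examples} works out three examples, two of which show that our hypotheses cannot simply be dropped. We conclude in Section \ref{sec:conclusions}.

\section{Background}
\label{sec:background}

We first fix the notation. We then recall the FE estimates and the probabilistic inequalities needed in Section \ref{sec:analysis}.

\subsection{Notation}

\begin{itemize}
\item \textbf{Domain and meshes.} $D\subset\R^d$ is a bounded Lipschitz polytope. The \emph{base mesh} is a conforming, shape-regular simplicial mesh of $D$ whose cells have diameter comparable to $h$. The set $\Mh$ consists of the meshes obtained by moving each interior vertex within a ball of radius $\sigma h$. The constant $\sigma>0$ is so small that displacements up to $2\sigma h$ keep the cells uniformly shape regular. We give $\Mh$ the normalized Lebesgue measure, so that the vertices are independent and uniformly distributed in their balls.

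\item \textbf{Constants.} We write $a\lesssim b$ if $a\le cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants may depend on $D$, $p$, $\sigma$, the regularity constants of the mesh, and the constants in the algorithms. They never depend on $u$ or $h$.

\item \textbf{Spaces and norms.} $V_h\subset H^1_0(D)$ is the Lagrange space of degree $p$ with equispaced nodes, and $I_h$ is its interpolation operator. The interior nodes are $x_1,\dots,x_n$, with basis functions $\phi_i$. The position of $x_i$ in the base mesh is $x_i^0$, so $x_i$ lies in the closed ball $\B_i$ of radius $\sigma h$ about $x_i^0$. A function $v\in V_h$ has nodal vector $\bm v=(v_i)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(D)$ inner product and norm, $\|v\|_A=\|\nabla v\|$, and $|\cdot|$ for the Euclidean norm. The entrywise product is $\circ$.

\item \textbf{Rounding.} $\fl$ is round-to-nearest in a binary format with unit roundoff $u$, and $e(t)=\fl(t)-t$. Thus $|e(t)|\le u|t|$, the map $\fl$ is monotone, and $\fl(2t)=2\fl(t)$. Computed quantities carry hats.

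\item \textbf{Scales.} Let $\ell_h=\log(1/h)$ if $d=2$ and $\ell_h=1$ if $d=3$. We set
\[
s=uh^{d-2},\qquad \nu=sh^{-d/2}=uh^{d/2-2},\qquad \eps=uh^{-1}\ell_h^{1/2}.
\]
Here $s$ is the size of the rounding error in one entry. Note that $\eps^2/\nu^2=h^{2-d}\ell_h\to\infty$ as $h\to0$.
\end{itemize}

\subsection{Background on finite element estimates}

Let $A_{ij}=(\nabla\phi_i,\nabla\phi_j)$ be the stiffness matrix, and let $Z$ be the inverse of the stiffness matrix of the base mesh. The following estimates are standard \cite{BrennerScott} and hold uniformly over $\Mh$.

\paragraph{a) Scaling.} For $v\in V_h$, each cell $K$, and each fixed $1\le r<\infty$,
\begin{equation}
\label{eq:scaling}
\|v\|_{L^r}^r\asymp h^d\sum_i|v_i|^r,\qquad \|\nabla v\|_{L^2(K)}^2\asymp h^{d-2}\max_{x,x'\in K}|v(x)-v(x')|^2 .
\end{equation}
Hence a nodal vector has equivalent norms on all meshes of $\Mh$. In the sense of quadratic forms, $A^{-1}\asymp Z$ and $A\lesssim h^{d-2}I$.

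\paragraph{b) The discrete Green function.} We have
\begin{equation}
\label{eq:green}
Z_{ii}\lesssim h^{2-d}\ell_h,\qquad \|Z\|_2\le\|Z\|_F\lesssim h^{-d}.
\end{equation}
The first bound is the discrete Sobolev inequality. The second holds because the $k$-th eigenvalue of $Z^{-1}$ is $\gtrsim h^dk^{2/d}$, by the min-max principle and Weyl's law. Next, let $\bm q$ be supported on the nodes within $ch$ of a point $x$, where $c$ is fixed and $x$ lies in a fixed compact subset of $D$. For small $h$,
\begin{equation}
\label{eq:capacity}
\bm q^TZ\bm q\gtrsim h^{2-d}\ell_h\Big(\sum_iq_i\Big)^2 .
\end{equation}
Indeed, $\bm q^TZ\bm q\ge(\bm q^T\bm v)^2/\|v\|_A^2$ on the base mesh. Take for $v$ the interpolant of a radial cut-off that equals one up to radius $ch$. Let it decay linearly to zero at radius $2ch$ if $d=3$, and logarithmically to zero at radius $h^{1/2}$ if $d=2$. Then $\|v\|_A^2\lesssim h^{d-2}/\ell_h$.

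\paragraph{c) Products.} For $v,y\in V_h$ and smooth $\chi$,
\begin{equation}
\label{eq:products}
\|\nabla I_h(vy)\|_{L^r}\lesssim\|\nabla(vy)\|_{L^r},\qquad
\|\nabla I_h(\chi v)-\chi\nabla v\|\lesssim\|\nabla\chi\|_{L^\infty}\|v\| .
\end{equation}
The first bound follows cell by cell from norm equivalence on polynomials modulo constants. For the second, subtract a constant from $\chi$ on each cell and use an inverse inequality.

\subsection{Background on concentration}

Fix a constant $c_0$. A family of random variables indexed by the nodes is \emph{local} if two subfamilies are independent whenever the corresponding sets of points $x_i^0$ are more than $c_0h$ apart. The nodes can then be split into $O(1)$ \emph{classes}, in each of which the variables are mutually independent.

\begin{lemma}
\label{lem:local}
Let $\bm\zeta$ be local with $\E\zeta_i=0$ and $|\zeta_i|\le m$. For each vector $\bm c$ and each symmetric positive semidefinite matrix $N$,
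\[
\E(\bm c^T\bm\zeta)^4\lesssim m^4|\bm c|^4,\qquad \E\,\bm\zeta^TN\bm\zeta\lesssim\sum_iN_{ii}\,\E\zeta_i^2,\qquad \operatorname{Var}(\bm\zeta^TN\bm\zeta)\lesssim m^4\|N\|_F^2 .
\]
\end{lemma}

\begin{proof}
The first two bounds hold in each class by expansion, and follow in general from the triangle inequality. For the third, consider the covariance of $\zeta_i\zeta_j$ and $\zeta_k\zeta_l$. It vanishes if one node is more than $c_0h$ from the other three, and also if $\{i,j\}$ is more than $c_0h$ from $\{k,l\}$. In the remaining cases $(k,l)$ or $(l,k)$ lies within $3c_0h$ of $(i,j)$ in each component. It now suffices to use $2|N_{ij}N_{kl}|\le N_{ij}^2+N_{kl}^2$.
\end{proof}

\begin{theorem}[Theorem 6.10 in \cite{BLM}]
\label{th:convex}
Let $\bm X$ have independent components in $[0,1]$, and let $\Phi$ be convex and $1$-Lipschitz in the Euclidean norm. Then $\PP(\Phi(\bm X)>\E\Phi(\bm X)+t)\le e^{-t^2/2}$ for all $t>0$.
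\end{theorem}

\section{Assembly and storage algorithms}
\label{sec:algorithms}

\subsection{Cell kernels and assembly}

Given $f\in L^2(D)$, let $w\in H_0^1(D)$ solve $-\Delta w=f$. The Galerkin solution $w_h$ satisfies $A\bm w=\bm f$, where $f_i=(f,\phi_i)$. In the notation of \cite{CW}, $A$ is assembled from the cell matrices
\begin{equation}
\label{eq:kernel}
A^K=\sum_{k,l=1}^dB_kH_{kl},\qquad H_{kl}=C_{kl}B_l^T,\qquad C_{kl}=\operatorname{diag}_q(\omega_qG_{kl}),\qquad G=|\det J|\,J^{-1}J^{-T}.
\end{equation}
Here $J$ is the Jacobian of the reference map and the $\omega_q$ are the weights of an exact quadrature rule. Column $q$ of the table $B_k$ holds the $k$-th derivatives of the reference basis functions at quadrature node $q$. Each column sums to zero, because the basis functions sum to one.

\subsection{Storage algorithms}

Each algorithm below produces a symmetric matrix $\hat A$, and $\hat w_h$ denotes a solution of $\hat A\hat{\bm w}=\bm f$. The first algorithm is our main subject.

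\paragraph{Algorithm 1. Compute in high precision and round to nearest.}
\begin{enumerate}
\item Run the kernels and the assembly in precision $u^2$, giving a symmetric matrix $\tilde A$.
\item Store $\hat A_{ij}=\fl(\tilde A_{ij})$.
\end{enumerate}
We use only two properties of the first step. The entry $\tilde A_{ij}$ depends only on the cells that contain both $x_i$ and $x_j$, and is zero if there are none. Moreover,
\begin{equation}
\label{eq:high}
|\tilde A_{ij}-A_{ij}|\lesssim u^2h^{d-2}.
\end{equation}
This is the entrywise bound of \cite{CW} for fixed $p$ and shape-regular cells, when each entry of $J$ is formed by one subtraction of vertex coordinates. Algorithm 1 is deterministic. For it, probabilities refer only to the choice of the mesh in $\Mh$.

The other two algorithms run on the base mesh itself, which is arbitrary, and supply their own randomness.

\paragraph{Algorithm 2. Rescale the basis and round to nearest.}
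\begin{enumerate}
\item Draw $\theta_1,\dots,\theta_n$ independently and uniformly from $[0,1]$, and set $\alpha_i=2^{\theta_i}$.
\item Store $\fl(\alpha_i\alpha_jA_{ij})$, the rounded stiffness matrix of the basis $\{\alpha_i\phi_i\}$.
\end{enumerate}
In the original basis, $\hat A_{ij}=\fl(\alpha_i\alpha_jA_{ij})/(\alpha_i\alpha_j)$. Here we treat $A$ and the scaling operations as exact.

\paragraph{Algorithm 3. Compute in low precision with stochastic rounding.}
\begin{enumerate}
\item Take tables $\hat B_k=B_k+O(u)$ whose columns sum to zero.
\item Compute $\hat C_{kl}=\hat C_{lk}$, the products in \eqref{eq:kernel}, and one triangle of the assembled matrix, all in precision $u$ with stochastic rounding and independent random bits.
\end{enumerate}
Such tables are obtained by rounding to multiples of a power of two of order $u$ and adjusting one entry in each column.

\section{Rounding error analysis}
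\label{sec:analysis}

The following assumption is in force throughout.

\begin{assumption}
Underflow and overflow do not occur, and $u$ and $h$ are below fixed positive constants. The vertex coordinates and the load vector are exact, and the linear system is solved exactly.
\end{assumption}

We write $E=\hat A-A$ and $\|E\|_\rel=\|A^{-1/2}EA^{-1/2}\|_2$. The analysis has five steps:
\begin{enumerate}
\item Reduction to the row sums of $E$ (Section \ref{sub:rows}).
\item The distribution of these row sums (Section \ref{sub:RN}).
\item Upper bounds (Section \ref{sub:upper}).
\item The matching lower bound (Section \ref{sub:lower}).
\item The limit at the critical precision (Section \ref{sub:limit}).
\end{enumerate}
Section \ref{sub:strategy} then treats hardware-accelerated kernels.

\subsection{Row sums}
\label{sub:rows}

A node is \emph{inner} if no cell containing it touches $\partial D$. Set $\xi_i=\sum_jE_{ij}$ at inner nodes and $\xi_i=0$ at the others. Write $\bar\xi_i=\E\xi_i$ and $\xi_i'=\xi_i-\bar\xi_i$.

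\begin{definition}
\label{def:centred}
The errors are \emph{centred} if the following hold for a constant $c_0$.
\begin{enumerate}[label=(\roman*)]
\item $E$ is symmetric, $|E_{ij}|\le c_0s$, and $E_{ij}=0$ unless $x_i$ and $x_j$ share a cell.
\item The family of pairs $(\xi_i,x_i)$ is local.
\item $|\E[\xi_ig(x_i)]|\le c_0\,us\,\sup_{\B_i}(|g|+h|\nabla g|)$ for all $i$ and all $g\in C^1(\B_i)$.
\end{enumerate}
\end{definition}

\begin{definition}
\label{def:nondeg}
Centred errors are \emph{non-degenerate} if there are a set $X$ of node indices and orthonormal random variables $\eta_k$, $k\in X$, of mean zero, with the following properties. Every point of $D$ is within $c_0h$ of some $x_k^0$ with $k\in X$, and for each $k\in X$
\[
\E[\eta_k\xi_i]=0\quad\text{if }|x_i^0-x_k^0|>c_0h,\qquad\qquad\sum_i\E[\eta_k\xi_i]\ge s/c_0 .
\]
\end{definition}

Only the row sums can be amplified by mesh refinement:

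\begin{lemma}
\label{lem:rows}
If the errors are centred, then for all $v,y\in V_h$
\[
\Big|\bm v^TE\bm y-\sum_i\xi_iv_iy_i\Big|\lesssim u\|v\|_A\|y\|_A,\qquad
\Big|\sum_i\bar\xi_iv_iy_i\Big|\lesssim u^2h^{-2}\|v\|\,\|y\| .
\]
\end{lemma}

\begin{proof}
Since $E$ is symmetric,
\[
\bm v^TE\bm y=\sum_i\Big(\sum_jE_{ij}\Big)v_iy_i-\frac12\sum_{i,j}E_{ij}(v_i-v_j)(y_i-y_j).
\]
The last sum is $O(u\|v\|_A\|y\|_A)$ by \eqref{eq:scaling}. A node that is not inner lies in a cell $K$ in which $v$ and $y$ vanish somewhere. Thus $h^{d-2}v_i^2\lesssim\|\nabla v\|^2_{L^2(K)}$, and likewise for $y$, so these nodes contribute the same order to the first sum. The second claim follows from $|\bar\xi_i|\lesssim us$ and \eqref{eq:scaling}.
\end{proof}

\subsection{The errors of round-to-nearest}
\label{sub:RN}

We now show that the algorithms have the two properties just defined. The basic tool is an integration by parts.

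\begin{lemma}
\label{lem:parts}
Let $I$ be a bounded open interval, let $a\in C^1(I)$ satisfy $a'\neq0$ and $|a|\le m$, and let $g/a'$ have finite total variation $\operatorname{TV}(g/a')$. Then
\[
\Big|\int_Ie(a)\,g\Big|\le u^2m^2\big(\sup|g/a'|+\operatorname{TV}(g/a')\big).
\]
\end{lemma}

\begin{proof}
Since $|e(t)|$ is the distance from $t$ to the floating-point numbers, $e^2$ is locally Lipschitz, and $(e^2)'=-2e$ almost everywhere. Thus $e(a)g=-\frac12\big(e(a)^2\big)'\,g/a'$. Integrate by parts and use $e(a)^2\le u^2m^2$.
\end{proof}

The entries of $A$ have critical points as functions of the vertices, so the direction of integration must be chosen with care.

\begin{theorem}
\label{th:RN}
The errors of Algorithm 1 on $\Mh$ are centred and non-degenerate.
\end{theorem}

\begin{proof}
Property (i) follows from \eqref{eq:high}. Property (ii) holds because $\xi_i$ and $x_i$ depend only on the vertices of the cells containing $x_i$. We prove (iii) here and non-degeneracy in Appendix \ref{app:nondeg}.

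Multiplying all coordinates by a power of two multiplies $A$ by a power of two, which commutes with $\fl$. We may therefore assume $h\asymp1$. Let $a=A_{ij}$ be an entry of an inner row. Let $\bm z$ collect the coordinates of the vertices of the cells containing $x_i$, with the origin at $x_i^0$. All these vertices are interior, so $\bm z$ is uniformly distributed on a product of balls $\Omega$. We claim that, for constants $|\vartheta|\lesssim u^2$ and $g\in C^1(\Omega)$,
\begin{equation}
\label{eq:bias}
|\E[g\,e(a+\vartheta)]|\lesssim u^2\|g\|_{C^1}.
\end{equation}
This implies (iii). Indeed, by \eqref{eq:high} and the monotonicity of $\fl$, there is $\vartheta\asymp u^2$ with
\begin{equation}
\label{eq:sandwich}
e(a-\vartheta)-\vartheta\le E_{ij}\le e(a+\vartheta)+\vartheta .
\end{equation}
Hence $|\E[gE_{ij}]|\lesssim u^2\|g\|_{C^1}$ if $g\ge0$. Adding a constant to $g$ removes the sign condition. Finally, $x_i$ is a linear function of $\bm z$, and a row has $O(1)$ entries.

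\emph{Proof of \eqref{eq:bias} for $d=3$.} By \eqref{eq:kernel}, $a$ is homogeneous of degree one: $a(r\bm\omega)=ra(\bm\omega)$. The set $\Omega$ is convex, its volume is $\asymp1$, and $|\bm z|\asymp1$ on it. We integrate in polar coordinates. The ray through a unit vector $\bm\omega$ meets $\Omega$ in an interval. If $|a(\bm\omega)|\le u^2$, then $|e(a+\vartheta)|\lesssim u^3$ on this interval. Otherwise we apply Lemma \ref{lem:parts} to $a+\vartheta$, with $m\lesssim|a(\bm\omega)|$ and the constant derivative $a(\bm\omega)$. The radial integral is then $\lesssim u^2|a(\bm\omega)|\,\|g\|_{C^1}\lesssim u^2\|g\|_{C^1}$.

\emph{Proof of \eqref{eq:bias} for $d=2$.} Now $a$ is invariant under dilations, and we move a single vertex $x$ instead. We first show that, unless $a\equiv0$, this vertex can be chosen so that
\begin{equation}
\label{eq:morse}
\text{the Hessian of $x\mapsto a$ is definite at each critical point.}
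\end{equation}
(If $a\equiv0$, then $|e(\vartheta)|\lesssim u^3$ and there is nothing to prove.)

Suppose that $i=j$ and that $x_i$ is a vertex. Take $x=x_i$. On each cell $K$ containing $x$, the function $\phi_i$ is a fixed polynomial in the barycentric coordinate of $x$. Therefore, in either dimension,
\begin{equation}
\label{eq:diagonal}
A_{ii}=c(p,d)\sum_{K\ni x}\frac{|F_K|}{\rho_K(x)},\qquad c(p,d)>0,
\end{equation}
where $F_K$ is the facet opposite $x$ and the affine function $\rho_K$ is the signed distance to its hyperplane, positive in $K$. The Hessian is a positive combination of the matrices $\nabla\rho_K\nabla\rho_K^T$. It is definite because these normals span $\R^d$.

In all other cases, $a$ receives contributions from one cell or from two cells with a common edge. Choose a cell whose contribution is not identically zero, and let $x$ be a vertex of it that does not belong to the other cell. After a similarity, the opposite edge joins $(0,0)$ to $(1,0)$ and $x=(t_1,t_2)$ with $t_2>0$. Then
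\[
G=\frac1{t_2}\begin{pmatrix}t_1^2+t_2^2&-t_1\\-t_1&1\end{pmatrix}.
\]
Up to an additive constant, $a$ is thus a function $b$ with $t_2b=m_1(t_1^2+t_2^2)+m_2t_1+m_3$. The vector $(m_1,m_2,m_3)\ne0$ belongs to a finite set that depends only on $p$. If $m_1=0$, there is no critical point. If $m_1\ne0$, differentiating twice gives $t_2\nabla^2b=2m_1I$ at each critical point. This proves \eqref{eq:morse}.

Condition on all other vertices, so that $x$ is uniform in a disc $\B$. Up to translation, the configurations of the cells around $x_i$ lie in a compact family of non-degenerate configurations, to which \eqref{eq:morse} applies. Hence $a$ is uniformly bounded in $C^3$ on the doubled disc, and at each of its points either $|\nabla a|\ge c$ or $\pm\nabla^2a\ge cI$. In particular, if $|\nabla a|$ is below a small constant at a point of $\B$, then $\pm a$ is uniformly convex on a disc of fixed radius about that point and has a critical point $x^*$ there.

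A grid of small fixed width therefore cuts $\B$ into $O(1)$ convex pieces of two kinds. On a piece of the first kind, one partial derivative of $a$ is bounded away from zero, and we apply Lemma \ref{lem:parts} along that coordinate. A piece of the second kind lies in a disc as above, and we use polar coordinates $x=x^*+r\omega$. The function
\[
\frac{\partial_ra}{r}=\int_0^1\omega^T\nabla^2a(x^*+tr\omega)\,\omega\,dt
\]
is Lipschitz in $r$ and bounded away from zero. So Lemma \ref{lem:parts} applies on each ray with the weight $gr$. In both cases the integral is $\lesssim u^2\|g\|_{C^1}$.
\end{proof}

\begin{lemma}
\label{lem:others}
The errors of Algorithms 2 and 3 are centred, with $\bar\xi_i=0$ for all $i$. Those of Algorithm 2 are non-degenerate.
\end{lemma}

\begin{proof}
Property (i) is the usual entrywise bound, and (ii) is clear. The mesh is fixed, so (iii) follows from $\bar\xi_i=0$.

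In Algorithm 2, $E_{ij}=\delta_{ij}A_{ij}$. For a non-zero entry, the relative error $\delta_{ij}$ is a fixed function of $\theta_i+\theta_j+\log_2|A_{ij}|$ modulo one. The linear forms $\theta_i+\theta_j$ of two different unordered pairs are linearly independent, so modulo one they are independent and uniform. The $\delta_{ij}$ with $i\le j$ are thus identically distributed and pairwise independent. Inner rows of $A$ sum to zero, whence $\bar\xi_i=0$. By Lemma \ref{lem:parts}, $\E\delta_{ij}=O(u^2)$, and so
\begin{equation}
\label{eq:variance}
\operatorname{Var}\delta_{ij}=\int_1^2\frac{e(t)^2}{t^2}\,\frac{dt}{t\log2}+O(u^4)=\frac{(1+o(1))\,u^2}{8\log2}\qquad(u\to0).
\end{equation}
Let $X$ index the inner nodes, and let $\eta_k$ be $\delta_{kk}$ normalized to mean zero and variance one. These variables are independent, $\E[\eta_k\xi_i]=0$ for $i\ne k$, and $\E[\eta_k\xi_k]\asymp uA_{kk}\asymp s$.

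In Algorithm 3, each operation after the computation of $\hat C$ is an addition or a multiplication by a table entry. Stochastic rounding is conditionally unbiased \cite{CHM}. Hence $\E\hat A$ is the exact assembly of the symmetric matrices $\sum_{k,l}\hat B_k\,\E[\hat C_{kl}]\,\hat B_l^T$, whose rows sum to zero.
\end{proof}

\subsection{Upper bounds}
\label{sub:upper}

By Lemma \ref{lem:rows}, it remains to control the form
\[
P(v,y)=\sum_i\xi_i'v_iy_i .
\]
We do so by writing $\bm\xi'$ as the divergence of a small vector field.

\begin{theorem}
\label{th:upper}
Let the errors be centred and let $t\ge1$. With probability at least $1-c\exp(-t^2h^{2-d}\ell_h)$,
\begin{equation}
\label{eq:P}
|P(v,y)|\lesssim t\eps\big(\|v\|_{L^4}\|y\|_A+\|v\|_A\|y\|_{L^4}\big)\qquad\text{for all }v,y\in V_h,
\end{equation}
and $\|E\|_\rel\lesssim t\eps+u^2h^{-2}$. There is a constant $\eps_0>0$ such that, if $t\eps\le\eps_0$, then on the same event $\hat A$ is positive definite and
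\[
\|\hat w_h-w_h\|_A\lesssim t\eps\,\|w_h\|_A .
\]
\end{theorem}

\begin{proof}
The form $P$ involves only nodal values, so by \eqref{eq:scaling} we may prove \eqref{eq:P} on the base mesh. For each $i$ choose a cell $K_i\ni x_i^0$. Let $\psi_i$ be the polynomial on $K_i$, extended by zero, with $(\psi_i,v)=v_i$ for all polynomials $v$ of degree $p$ on $K_i$. Then $|\psi_i|\lesssim h^{-d}$. Let $\Gamma$ be the fundamental solution of $-\Delta$ in $\R^d$, and put
\[
\Psi_i=\nabla\Gamma*\psi_i,\qquad F=\sum_i\xi_i'\Psi_i,\qquad\text{so that}\qquad|\Psi_i(x)|\lesssim(h+|x-x_i^0|)^{1-d}.
\]
Since $(\Psi_i,\nabla v)=v_i$ for $v\in V_h$,
\begin{equation}
\label{eq:divergence}
P(v,y)=(F,\nabla I_h(vy)).
\end{equation}
By H\"older's inequality and \eqref{eq:products} with $r=4/3$, it suffices to show that $\|F\|_{L^4}\lesssim t\eps$. We treat each class separately, and so assume that the $\xi_i'$ are independent.

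Lemma \ref{lem:local} gives, for $x\in D$,
\[
\big(\E|F(x)|^4\big)^{1/2}\lesssim s^2\sum_i(h+|x-x_i^0|)^{2-2d}\lesssim s^2h^{2-2d}\ell_h=\eps^2 .
\]
Thus $\E\|F\|_{L^4}\lesssim\eps$. As $d\le3$, the kernel $\nabla\Gamma$ is locally in $L^{4/3}$, and Young's inequality yields
\[
\Big\|\sum_ic_i\Psi_i\Big\|_{L^4(D)}\lesssim\Big\|\sum_ic_i\psi_i\Big\|\lesssim h^{-d/2}|\bm c| .
\]
So $\|F\|_{L^4}$ is a convex function of the bounded variables $\xi_i'/s$, with Lipschitz constant $\lesssim\nu$. By Theorem \ref{th:convex}, $\|F\|_{L^4}\lesssim\eps+r\nu$ outside an event of probability $e^{-r^2}$. Taking $r=t\eps/\nu$ proves \eqref{eq:P}.

The bound on $\|E\|_\rel$ follows from Lemma \ref{lem:rows} and the Sobolev inequality. Finally, $u^2h^{-2}\le\eps^2$, and if $\|E\|_\rel\le1/2$ then $\hat A$ is positive definite and $\|\hat w_h-w_h\|_A\le2\|E\|_\rel\|w_h\|_A$.
\end{proof}

The error is smaller in $L^2$. In three dimensions its first-order part is at most of order $uh^{-1/2}$.

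\begin{theorem}
\label{th:L2}
Let the errors be centred, $D$ be convex, $\eps\le\eps_0$, and $t\ge1$. With probability at least $1-t^{-2}-c\exp(-h^{2-d}\ell_h)$,
\[
\|\hat w_h-w_h\|\lesssim\big(t\,uh^{d/2-2}+\eps^2\big)\|f\| .
\]
\end{theorem}

\begin{proof}
Work on the event of Theorem \ref{th:upper} with parameter one, where $\|E\|_\rel\lesssim\eps$. Let $\|g\|=1$, and let $y$ and $y_h$ be the exact and Galerkin solutions with load $g$. Then $(g,\hat w_h-w_h)=-\bm y^TE\hat{\bm w}$. By $H^2$ regularity, replacing $y_h$ by $I_hy$ and $\hat w_h$ by $I_hw$ changes this by $O(\eps(\eps+h)\|f\|)$. Moreover $u\le\eps h\lesssim\nu$. By Lemma \ref{lem:rows}, it remains to bound $\sum_i\xi_i(wy)(x_i)$. The product $wy$ has an extension with $H^2(\R^d)$ norm $\lesssim\|f\|$, so it suffices to bound the measure $\Xi=\sum_i\xi_i\delta_{x_i}$ in $H^{-2}(\R^d)$.

The summands form a local family in this Hilbert space and have norm $\lesssim s$. Hence $\E\|\Xi-\E\Xi\|^2_{H^{-2}}\lesssim ns^2\asymp\nu^2$, and Chebyshev's inequality applies. To bound $\E\Xi$, let $\|\psi\|_{H^2}=1$ and let $\pi_i$ be the $L^2(\B_i)$ projection of $\psi$ onto affine functions. By the Bramble--Hilbert lemma and scaling,
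\[
\sup_{\B_i}|\psi-\pi_i|\lesssim h^{2-d/2}\|\psi\|_{H^2(\B_i)},\qquad
\sup_{\B_i}(|\pi_i|+h|\nabla\pi_i|)\lesssim h^{-d/2}\|\psi\|_{H^2(\B_i)}.
\]
Also $\sum_i\|\psi\|_{H^2(\B_i)}\lesssim h^{-d/2}$. Applying (i) to $\psi-\pi_i$ and (iii) to $\pi_i$ gives $\|\E\Xi\|_{H^{-2}}\lesssim u+u^2h^{-2}\lesssim\nu+\eps^2$.
\end{proof}

In three dimensions quasi-uniformity can be removed. The scaled condition number on a shape-regular mesh is $O(n^{2/3})$ \cite{BankScott}, and again only its square root enters.

\begin{theorem}
\label{th:graded}
Let $d=3$, and let the base mesh be shape regular but not necessarily quasi-uniform. Define $\Mh$ with the local mesh size in place of $h$. Then Algorithms 1--3 satisfy
\[
\E\|E\|_\rel\lesssim un^{1/3}+u^2n^{2/3}.
\]
\end{theorem}

\begin{proof}
Let $h_i$ be the diameter of $K_i$. The proofs of (i)--(iii), and of the first bound in Lemma \ref{lem:rows}, involve only the cells around one node. They give $|\xi_i|\lesssim uh_i$ and $|\bar\xi_i|\lesssim u^2h_i$, and the nodes still split into $O(1)$ classes of independent variables. By H\"older's inequality,
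\[
\Big|\sum_i\bar\xi_iv_iy_i\Big|\lesssim u^2n^{2/3}\Big(\sum_ih_i^3|v_iy_i|^3\Big)^{1/3}\lesssim u^2n^{2/3}\|v\|_{L^6}\|y\|_{L^6}.
\]
By \eqref{eq:divergence}, \eqref{eq:products} with $r=3/2$, and the embedding $H^1_0\subset L^6$, we have $|P(v,y)|\lesssim\|F\|_{L^3}\|v\|_A\|y\|_A$. The fourth moment bound gives
\[
\E\|F\|_{L^3}\lesssim u\|S\|_{L^{3/2}}^{1/2},\qquad S(x)=\sum_ih_i^2(h_i+|x-x_i^0|)^{-4}.
\]
Let $g\ge0$ have Hardy--Littlewood maximal function $g^*$. Then
\[
\int Sg\lesssim\sum_ih_i\inf_{K_i}g^*\le n^{2/3}\Big(\sum_ih_i^3\inf_{K_i}(g^*)^3\Big)^{1/3}\lesssim n^{2/3}\|g^*\|_{L^3}\lesssim n^{2/3}\|g\|_{L^3}.
\]
By duality $\|S\|_{L^{3/2}}\lesssim n^{2/3}$, which completes the proof.
\end{proof}

\subsection{The lower bound}
\label{sub:lower}

We return to quasi-uniform meshes. Define $T:V_h\to V_h$ by
\[
(\nabla Tv,\nabla y)=P(v,y)\qquad\text{for all }y\in V_h,
\]
and write $\varphi_h=I_h\varphi$. The next lemma describes how the errors act on a smooth function.

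\begin{lemma}
\label{lem:smooth}
Let the errors be centred and non-degenerate. There are constants $c_1,c_2>0$ such that the following hold for each non-zero $\varphi\in C_c^\infty(D)$ as $h\to0$. In (b) and (c) we also let $u\to0$.
\begin{enumerate}[label=(\alph*)]
\item With probability tending to one, $\sum_i\xi_i^2\varphi(x_i)^2\gtrsim\nu^2\|\varphi\|^2$, with a constant independent of $\varphi$.
\item $\eps^{-1}\sum_i\xi_i'\varphi(x_i)\to0$ in probability.
\item With probability tending to one, $c_1\eps^2\|\varphi\|^2\le\|T\varphi_h\|_A^2\le c_2\eps^2\|\varphi\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, constants in the negligible terms may depend on $\varphi$. Write $\varphi_i=\varphi(x_i^0)$. The density of $X$ gives $h^d\sum_{k\in X}\varphi_k^2\gtrsim\|\varphi\|^2$ for small $h$.

(a) By Definition \ref{def:nondeg} and the Cauchy--Schwarz inequality, each $k\in X$ has a node $i$ within $c_0h$ with $\E\xi_i^2\gtrsim s^2$. The sum therefore has mean $\gtrsim\nu^2\|\varphi\|^2$. By locality its standard deviation is $O(s^2h^{-d/2})=o(\nu^2)$.

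(b) Split $\xi_i'\varphi(x_i)=\zeta_i+r_i$, where $\zeta_i=\xi_i'\varphi_i$. The family $\bm r$ is local, with $r_i=O(hs)$. Property (iii), applied to $1$ and to $\varphi-\varphi_i$, gives $\E r_i=O(hus)$. The sum in (b) thus has mean $O(u^2/h)$ and standard deviation $O(\nu)$. Both are $o(\eps)$.

(c) We have $\|T\varphi_h\|_A^2=(\bm\zeta+\bm r)^TA^{-1}(\bm\zeta+\bm r)$. Up to constant factors we may replace the random matrix $A^{-1}$ by the deterministic matrix $Z$. By Lemma \ref{lem:local} and \eqref{eq:green},
\[
\E\,\bm r^TZ\bm r=O\big(h^2s^2\tr Z+\|Z\|_2\,n(hus)^2\big)=O(h^2\eps^2+u^4h^{-2})=o(\eps^2).
\]
The same results show that $Q=\bm\zeta^TZ\bm\zeta$ has standard deviation $O(s^2h^{-d})=o(\eps^2)$, and that
\[
\E Q\lesssim s^2\sum_iZ_{ii}\varphi_i^2\lesssim\eps^2\|\varphi\|^2 .
\]
For the lower bound let $\bm q^k=\E[\eta_k\bm\zeta]$. This vector is supported within $c_0h$ of $x_k^0$, and $|\sum_iq_i^k|\ge s|\varphi_k|/c_0-O(hs)$. Apply Bessel's inequality to each component of $Z^{1/2}\bm\zeta$, and then use \eqref{eq:capacity}:
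\[
\E Q\ge\sum_{k\in X}(\bm q^k)^TZ\bm q^k\gtrsim s^2h^{2-d}\ell_h\sum_{k\in X}\big(\varphi_k^2-O(h)\big)\gtrsim\eps^2\|\varphi\|^2 .
\]
Chebyshev's and Markov's inequalities complete the proof.
\end{proof}

\begin{theorem}
\label{th:lower}
Let the errors be centred and non-degenerate, and fix $f\ne0$. Let $h\to0$, with $u$ depending on $h$ in any way. With probability tending to one, every solution $\hat w_h$ of the rounded system satisfies
\[
\|\hat w_h-w_h\|_A\gtrsim\min(1,\eps)\,\|w\| .
\]
The constant does not depend on $f$.
\end{theorem}

\begin{proof}
Let $\rho>0$ be a small constant, and choose $\varphi\in C_c^\infty(D)$ with $\|w-\varphi\|_A\le\rho\|w\|$. We may assume that $\|\hat w_h-w_h\|_A\le\rho\|w\|$, since otherwise we are done. For small $h$ it follows that $\|\hat w_h-\varphi_h\|_A\le3\rho\|w\|$.

Write $|\bm q|_*^2=\bm q^TA^{-1}\bm q$. From $A(\hat{\bm w}-\bm w)=-E\hat{\bm w}$ and Lemma \ref{lem:rows},
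\[
\|\hat w_h-w_h\|_A=|\bm\xi\circ\hat{\bm w}|_*+O(u\|\hat w_h\|_A).
\]
The last term is $o(u/h)$. By $A\lesssim h^{d-2}I$, Lemma \ref{lem:smooth}(a), and \eqref{eq:scaling},
\[
|\bm\xi\circ\hat{\bm w}|_*\gtrsim h^{1-d/2}|\bm\xi\circ\hat{\bm w}|\ge h^{1-d/2}\nu\,\big(c\|\varphi\|-c'\|\hat w_h-\varphi_h\|\big)\gtrsim\frac uh\|w\|,
\]
provided that $\rho$ is small enough. This proves the theorem if $d=3$ or $u\ge h$.

It remains to treat $d=2$ along a sequence with $u<h$. Lemma \ref{lem:rows} and \eqref{eq:P} with $t=1$ give
\[
|\bm\xi\circ\hat{\bm w}|_*\ge\|T\varphi_h\|_A-c\,\eps\|\hat w_h-\varphi_h\|_A-c\,u^2h^{-2}\|\hat w_h\| .
\]
Here $u^2h^{-2}\le u/h=o(\eps)$. For small $\rho$ the claim follows from Lemma \ref{lem:smooth}(c).
\end{proof}

We now combine the results for the two algorithms that round to nearest.

\begin{corollary}
\label{cor:main}
Consider Algorithm 1 on $\Mh$, or Algorithm 2 on any quasi-uniform meshes. Fix $f\ne0$ and let $h\to0$.
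\begin{enumerate}[label=(\alph*)]
\item If $\eps\le\eps_0$, then $\eps\|w\|\lesssim\|\hat w_h-w_h\|_A\lesssim\eps\|w\|_A$ with probability tending to one.
\item $\hat w_h\to w$ in $H_0^1(D)$ in probability if and only if $\eps\to0$.
\item Let $w\in H^{p+1}(D)$. Then $\|\hat w_h-w\|_A=O(h^p)$ with probability tending to one if and only if $u=O(h^{p+1}\ell_h^{-1/2})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{th:RN} and Lemma \ref{lem:others} allow us to apply Theorems \ref{th:upper} and \ref{th:lower}. For (b) and (c), use also $\|\hat w_h-w\|_A^2=\|\hat w_h-w_h\|_A^2+\|w_h-w\|_A^2$ and the standard estimates for $w_h-w$.
\end{proof}

\subsection{The critical precision}
\label{sub:limit}

We next determine what is computed when $\eps$ stays of order one. Let $M$ be the exact mass matrix and let $\gamma>0$ be a shift. Let $R_h$ be the operator on $L^2(D)$ that maps $f$ to the function $y_h\in V_h$ with $(\hat A+\gamma M)\bm y=\bm f$. For a bounded function $V$, let $R_V=(-\Delta-V+\gamma)^{-1}$ with Dirichlet conditions. Let $\hat\lambda_k$ be the eigenvalues of the pencil $(\hat A,M)$ and $\lambda_k$ those of the Dirichlet Laplacian, in increasing order.

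\begin{theorem}
\label{th:limit}
Let the errors be centred and non-degenerate, and let $h\to0$ with $\eps\to\tau\in(0,\infty)$. There are a constant $c_3$ and a shift $\gamma=\gamma(\tau)$ such that $\hat A+\gamma M$ is positive definite with probability tending to one, and
\begin{equation}
\label{eq:limit}
\inf_{V\in\mathcal V}\|R_h-R_V\|_{L^2\to L^2}\to0\quad\text{in probability},\qquad\mathcal V=\{V\in L^\infty(D):|V|\le c_3\tau^2\}.
\end{equation}
Suppose in addition that $d=2$ or that all $\bar\xi_i$ vanish. Then \eqref{eq:limit} holds with
\[
\mathcal V=\{V\in L^\infty(D):c_1\tau^2\le V\le c_2\tau^2\},
\]
where $c_1,c_2$ are any constants for which Lemma \ref{lem:smooth}(c) holds, and we have the following.
\begin{enumerate}[label=(\alph*)]
\item For each $k$ and each $\rho>0$, with probability tending to one,
\[
\lambda_k-c_2\tau^2-\rho\le\hat\lambda_k\le\lambda_k-c_1\tau^2+\rho .
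\]
In particular, if $c_1\tau^2>\lambda_1$, then $\hat A$ is indefinite with probability tending to one.
\item Let $c_2\tau^2<\lambda_1$, and let $w_V\in H_0^1(D)$ solve the Helmholtz equation $-\Delta w_V-Vw_V=f$. Then $\inf_{V\in\mathcal V}\|\hat w_h-w_V\|\to0$ in probability, while $(f,w_V-w)\ge c_1\tau^2\|w\|^2$ for all $V\in\mathcal V$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the shift.} Work on the event where \eqref{eq:P} holds with $t=1$. The embedding $H_0^1\subset L^4$ is compact, so $|P(v,v)|\le\frac14\|v\|_A^2+c(\tau)\|v\|^2$. Also $u\to0$. By Lemma \ref{lem:rows}, $\bm v^T(\hat A+\gamma M)\bm v\ge\frac12\|v\|_A^2$ for a large fixed $\gamma$ and small $h$. We also take $\gamma$ larger than the bound on $|V|$.

\emph{Step 2: reduction to a deterministic sequence.} Fix a countable set $\mathcal C\subset C_c^\infty(D)$ that is dense in $H_0^1(D)$ and in $C_0(D)$, and closed under products and rational linear combinations. Suppose that \eqref{eq:limit} fails. Then, along a subsequence, the infimum exceeds some $\rho>0$ with probability at least $\rho$. By Lemma \ref{lem:smooth} and a diagonal argument, we can pick one outcome for each $h$ such that the infimum exceeds $\rho$, the bound \eqref{eq:P} holds with $t=1$, and, for every $\varphi\in\mathcal C$,
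\begin{equation}
\label{eq:selected}
\sum_i\xi_i'\varphi(x_i)\to0,\qquad c_1\tau^2\|\varphi\|^2-o(1)\le\|T\varphi_h\|_A^2\le c_2\tau^2\|\varphi\|^2+o(1).
\end{equation}
We obtain a contradiction by finding $V\in\mathcal V$ with $R_h\to R_V$ along a further subsequence.

\emph{Step 3: the potential.} Let $\varphi,\psi,\chi\in\mathcal C$. The functions $T\varphi_h$ are bounded in $H_0^1$, and $(\nabla T\varphi_h,\nabla\psi_h)=\sum_i\xi_i'(\varphi\psi)(x_i)\to0$. Hence
\begin{equation}
\label{eq:null}
T\varphi_h\to0\quad\text{weakly in $H_0^1$ and strongly in $L^4$.}
\end{equation}
Pass to a subsequence along which $m(\varphi,\psi)=\lim(\nabla T\varphi_h,\nabla T\psi_h)$ exists for all $\varphi,\psi\in\mathcal C$. By \eqref{eq:selected}, $m$ extends to a bounded symmetric form on $L^2(D)$. The definition of $P$ gives $P(I_h(\chi\varphi),v)=P(\varphi_h,I_h(\chi v))$. Take $v=T\psi_h$ and use \eqref{eq:products} and \eqref{eq:null}:
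\[
m(\chi\varphi,\psi)=\lim\big(\nabla T\varphi_h,\nabla I_h(\chi T\psi_h)\big)=\lim\int_D\chi\,\nabla T\varphi_h\cdot\nabla T\psi_h .
\]
The right side is symmetric in $\varphi$ and $\psi$, so $m(\chi\varphi,\psi)=m(\varphi,\chi\psi)$. The operator that represents $m$ therefore commutes with multiplication by every function in $C_0(D)$, and so is itself a multiplication operator. Thus $m(\varphi,\psi)=(\mu\varphi,\psi)$, and $c_1\tau^2\le\mu\le c_2\tau^2$ by \eqref{eq:selected}.

Since $|\bar\xi_i|\lesssim(u/h)^2h^d$, along a further subsequence the measures $\sum_i\bar\xi_i\delta_{x_i}$ converge weakly to a density $\beta$ with $|\beta|\lesssim\tau^2$. If $d=2$, then $u/h\to0$ and $\beta=0$. Of course $\beta=0$ also if all $\bar\xi_i$ vanish. By Lemma \ref{lem:rows} and approximation by smooth functions, $\sum_i\bar\xi_iv_h(x_i)y_h(x_i)\to(\beta v,y)$ whenever $v_h,y_h\in V_h$ converge to $v,y$ in $L^2$. We set $V=\mu-\beta$, which lies in $\mathcal V$ for a suitable $c_3$.

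\emph{Step 4: passage to the limit.} Let $f_h\to f$ weakly in $L^2$ and put $y_h=R_hf_h$. By Step 1 the $y_h$ are bounded in $H_0^1$. Consider a subsequence that converges to some $y$, weakly in $H_0^1$ and strongly in $L^4$. Test the equation for $y_h$ with $v_h=\varphi_h-T\varphi_h$, which is bounded in $H_0^1$ and tends to $\varphi$ in $L^2$. By the definition of $T$,
\[
(\nabla y_h,\nabla v_h)+P(y_h,v_h)=(\nabla y_h,\nabla\varphi_h)-P(y_h,T\varphi_h).
\]
Lemma \ref{lem:rows} now gives
\[
(\nabla y,\nabla\varphi)+((\beta+\gamma)y,\varphi)-P(y_h,T\varphi_h)\to(f,\varphi).
\]
For any $\psi\in\mathcal C$,
\[
P(y_h,T\varphi_h)=(\nabla T\psi_h,\nabla T\varphi_h)+P(y_h-\psi_h,T\varphi_h).
\]
The first term tends to $(\mu\psi,\varphi)$. By \eqref{eq:P} and \eqref{eq:null}, the second is at most $c(\tau,\varphi)\|y-\psi\|_{L^4}+o(1)$ in modulus. Letting $\psi\to y$ shows that $P(y_h,T\varphi_h)\to(\mu y,\varphi)$. Hence $y=R_Vf$.

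We have shown that $R_hf_h\to R_Vf$ strongly whenever $f_h\to f$ weakly. Since $R_V$ is compact, $R_h\to R_V$ in norm. This is the required contradiction.

\emph{Step 5: consequences.} The operators $R_h$ and $R_V$ are compact, self-adjoint and positive semidefinite, so their ordered eigenvalues differ by at most $\|R_h-R_V\|$. The non-zero eigenvalues of $R_h$ are $(\hat\lambda_k+\gamma)^{-1}$, and the $k$-th eigenvalue of $-\Delta-V$ lies in $[\lambda_k-c_2\tau^2,\lambda_k-c_1\tau^2]$. This proves (a).

In (b), $\|\gamma R_V\|\le\gamma/(\gamma+\lambda_1-c_2\tau^2)<1$. The convergence follows from \eqref{eq:limit} and the identities $\hat w_h=(I-\gamma R_h)^{-1}R_hf$ and $w_V=(I-\gamma R_V)^{-1}R_Vf$. Finally,
\[
(f,w_V)=\max_{v\in H_0^1}\big(2(f,v)-\|v\|_A^2+(Vv,v)\big)\ge(f,w)+c_1\tau^2\|w\|^2 .\qedhere
\]
\end{proof}

\begin{remark}
\label{rem:sign}
The second part of Theorem \ref{th:limit} applies to Algorithm 1 for $d=2$ and to Algorithm 2 for $d=2,3$. For Algorithm 1 with $d=3$, the $O(u^2)$ bias of round-to-nearest may contribute a term $\beta$ as large as $\mu$, and we do not determine the sign of $V$.
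\end{remark}

\subsection{Mixed-precision strategy and hardware accelerators}
\label{sub:strategy}

The accelerated kernels of \cite{CW} store $B$, $C$ and $H$ in precision $u$, and use precision $u^2$ for the geometry, the accumulation and the assembly. Their output does not satisfy \eqref{eq:high}. Nevertheless, it can be stored in the short format at no further loss of order.

\begin{corollary}
\label{cor:AMX}
Let $\tilde A$ be the symmetric part of the matrix computed by these kernels on a quasi-uniform mesh, and apply Algorithm 2 to $\tilde A$ in place of $A$. Then the bounds of Theorem \ref{th:upper} on $\|\hat A-A\|_\rel$ and $\|\hat w_h-w_h\|_A$ remain valid.
\end{corollary}

\begin{proof}
The computed cell matrix is $\sum_{k,l}\hat B_k\hat H_{kl}+O(us)$, where $\hat B_k=B_k+O(u)$ and $\hat H_{kl}=H_{kl}+O(s)$. The exact factors $B_k^T$ and $H_{kl}$ annihilate constants. For local nodal vectors, therefore,
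\[
|B_k^T\bm v|\lesssim h^{1-d/2}\|\nabla v\|_{L^2(K)},\qquad|H_{kl}\bm y|\lesssim h^{d/2-1}\|\nabla y\|_{L^2(K)},\qquad|\bm v|\lesssim h^{-d/2}\|v\|_{L^2(K)}.
\]
Expanding the product and summing over the cells gives $\|\tilde A-A\|_\rel\lesssim u/h+u^2h^{-2}$. The inner row sums of $\tilde A$ are $O(s)$, so the proof of Lemma \ref{lem:others} shows that the errors $\hat A-\tilde A$ are centred. Apply Theorem \ref{th:upper} to them and add the two bounds.
\end{proof}

\begin{remark}
Iterative refinement with exact residuals and exact solves with $\hat A$ reduces the energy error by a factor at most $\|E\|_\rel/(1-\|E\|_\rel)$ per step. Our bounds thus also give a range of mesh sizes in which the rounded matrix is a good preconditioner.
\end{remark}

\begin{remark}
Our results concern the usual storage, in which every entry is rounded separately. Lemma \ref{lem:rows} shows that the amplification disappears if the inner row sums are kept exactly zero. This is the idea of the negative sum trick for differentiation matrices \cite{BT}. In general it requires a more accurate diagonal or a different representation of the matrix.
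\end{remark}

\section{Examples}
\label{sec:examples}

The examples in this section are worked out analytically; we report no machine experiments. Let $D$ be the unit cube and $p=1$. The base mesh is the uniform grid of spacing $h$, with each cube cut into six tetrahedra along the same diagonal. Its stiffness matrix is the seven-point stencil, with diagonal entries $6h$ and off-diagonal entries $-h$. We use the fact that $\fl(1/3)=(1\pm u/2)/3$, with the plus sign if the significand has an even number of bits, as in bfloat16 and single precision.

\subsection{Exceptional meshes exist}
\label{sub:uniform}

Let $1/h=3\cdot2^k$ and round the exact entries on the base mesh. Then $6h$ is representable and $\fl(h)=(1+\delta)h$ with $\delta=\pm u/2$. Hence $\hat A=(1+\delta)A-6h\delta I$. The smallest eigenvalue of $A$ is $12h\sin^2(\pi h/2)$, so
\[
\|E\|_\rel=(1+o(1))\,\frac{u}{\pi^2h^2}\qquad(h\to0).
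\]
The classical bound is attained. In bfloat16, where $u=2^{-8}$, the rounded matrix is indefinite at $h=1/96$.

\subsection{An explicit limit equation}

Apply Algorithm 2 on the same meshes, with $u/h\to\tau$. Let $g_0=0.2527\ldots$ be the value at the origin of the Green function of the seven-point Laplacian on $\mathbb Z^3$ \cite{Watson}. Its value at a neighbouring point is $g_0-1/6$. The Dirichlet Green functions of growing cubes increase to this function. Hence, uniformly on compact subsets of $D$, we have $hZ_{ii}\to g_0$, and $hZ_{ij}\to g_0-1/6$ for neighbours $i,j$.

The mesh is fixed, so $\|T\varphi_h\|_A^2$ equals the quantity $Q$ in the proof of Lemma \ref{lem:smooth}. The $\delta_{ij}$ are pairwise independent and there are three grid edges per node. By \eqref{eq:variance},
\begin{align*}
\E Q&=h^2\operatorname{Var}(\delta_{11})\Big(36\sum_iZ_{ii}\varphi_i^2+\sum_{\text{edges }ij}\big(Z_{ii}\varphi_i^2+2Z_{ij}\varphi_i\varphi_j+Z_{jj}\varphi_j^2\big)\Big)\\
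&\to\frac{48g_0-1}{8\log2}\,\tau^2\|\varphi\|^2 .
\end{align*}
Thus $c_1$ and $c_2$ can be taken arbitrarily close to the same number, and Theorem \ref{th:limit} holds with the single constant potential
\[
V=\frac{48g_0-1}{8\log2}\,\tau^2\approx2.007\,\tau^2 .
\]
Since $\lambda_1=3\pi^2$, the threshold for definiteness is sharp. With probability tending to one, $\hat A$ is positive definite if $\tau<\tau^*$ and indefinite if $\tau>\tau^*$, where
\[
\tau^*=\Big(\frac{24\pi^2\log2}{48g_0-1}\Big)^{1/2}\approx3.84 .
\]
As an indication of scale only, inserting $u=2^{-8}$ into this asymptotic formula gives $h\approx1/980$, or about $10^9$ unknowns.

\subsection{One more low-precision operation can restore the classical bound}
\label{sub:double}

Suppose that the quadrature weight $1/6$ is applied last and in low precision:
\[
\hat A_{ij}=\fl\big(\fl(1/6)\cdot\fl(6A_{ij})\big).
\]
Draw the mesh from $\Mh$, with $\sigma$ small and $1/h=5\cdot2^k$. Let $h\to0$, and let $u\to0$ through formats with an even number of significand bits.

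Let $a$ be the modulus of one of the seven large entries of an inner row, and let $q$ be the spacing of the floating-point numbers at $a$. The significand of $a$ is close to $1.6$ or $1.2$, and that of $6a$ is close to $1.2$ or $1.8$. We have $\fl(6a)/6=jq/3$, where $j$ is two or four times the integer significand of $\fl(6a)$. The law of $2^ka$ does not depend on $k$, and it has a density by homogeneity. So $j$ becomes uniformly distributed modulo $3$ as $u\to0$, and $\E[jq/3-a]=o(q)$.

The exact product in the last step is $(j/3+t)q$ with $t=ju/6\in(1/4,1/2)$. For $j\equiv0,1,2\pmod 3$ its rounded value exceeds $jq/3$ by $0$, $2q/3$ and $q/3$, respectively. The modulus of the entry is therefore increased on average by $(1/3+o(1))q$.

The spacing at $6h$ is eight times the spacing $q_h\asymp uh$ at $h$. The remaining entries of the row are $O(\sigma h)$. Hence
\[
\E\xi_i=\tfrac13\big(8-6+O(\sigma)+o(1)\big)q_h\gtrsim uh .
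\]
For a fixed non-zero $\varphi\in C_c^\infty(D)$, the sum $\sum_i\xi_i\varphi(x_i^0)^2$ then has mean $\gtrsim uh^{-2}$ and standard deviation $O(\nu)$. The first bound of Lemma \ref{lem:rows} uses only (i), and it gives $\|E\|_\rel\gtrsim uh^{-2}$ with probability tending to one. Thus a typical mesh alone does not protect a low-precision computation: it matters that Algorithm 1 rounds to the short format only once.

\section{Conclusions}
\label{sec:conclusions}

Entrywise error bounds for FE kernels leave open how accurate the solution is. For the Poisson problem with Lagrange elements of fixed degree, and a matrix computed in high precision and rounded to nearest once, we have found the answer on typical quasi-uniform meshes. The error grows like the square root of the condition number, with an additional factor $\sqrt{\log(1/h)}$ in two dimensions, and this order is exact. At the critical precision the rounding errors act as a bounded potential. In two dimensions, and in both dimensions after a random rescaling of the basis, they turn the Poisson equation into a Helmholtz equation.

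Several questions remain open. We have not tracked the dependence of the constants on $p$ and $\sigma$, nor included the errors of the linear solver. The sign of the potential for Algorithm 1 in three dimensions is unknown. Finally, Section \ref{sub:double} shows that a fully reduced-precision kernel with round-to-nearest may be biased at first order, depending on the order of its operations. A test for such bias that a form compiler could apply automatically would be valuable.

\appendix

\section{Non-degeneracy of round-to-nearest errors}
\label{app:nondeg}

We complete the proof of Theorem \ref{th:RN}. Different entries of $A$ may be proportional to each other, and their rounding errors may then be correlated. We show that the diagonal entry of a vertex takes part in no such relation.

Scale so that $h\asymp1$. Let $x=x_k$ be an inner vertex and freeze all other vertices, so that $x$ ranges over a ball $\B$. Let $a=A_{kk}$ and $b=A_{ij}$ with $(i,j)\ne(k,k)$. Both are rational functions of $x$ of bounded degree.

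\begin{lemma}
\label{lem:poles}
For every $r\in\R$, the function $a-rb$ is not constant.
\end{lemma}

\begin{proof}
By \eqref{eq:diagonal}, $a$ has a pole along the hyperplane of each facet $F_K$ with $K\ni x$. If two of these hyperplanes coincide, the two terms have the same sign and do not cancel.

By symmetry we may assume $i\ne k$. If no cell contains both $x_i$ and $x$, then $b$ is constant and we are done. Otherwise, the smallest face containing $x_i$ has a vertex $x'\ne x$, and every cell containing $x_i$ contains $x'$. By \eqref{eq:kernel}, the contribution to $b$ of a cell $K\ni x$ is a polynomial divided by $\rho_K$. So $b$ has poles only along hyperplanes through $x'$.

The ray from $x'$ through $x$, continued beyond $x$, leaves the union of the cells around $x$ through some facet $F_K$. The hyperplane of $F_K$ does not contain $x$, and hence it does not contain $x'$. Thus $a-rb$ has a pole along it.
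\end{proof}

\begin{lemma}
\label{lem:decorrelation}
As $u\to0$, uniformly over the configurations of the frozen vertices,
\[
\int_{\B}e(a)^2\gtrsim u^2,\qquad\int_{\B}e(a)e(b)=o(u^2).
\]
\end{lemma}

\begin{proof}
Take any sequence $u_m\to0$ and any sequence of configurations, and map the balls affinely onto a fixed ball $\B$. By compactness we may assume that $a_m\to a$ and $b_m\to b$ in $C^2(\B)$, where the limits come from a non-degenerate configuration and satisfy Lemma \ref{lem:poles}. It suffices to prove the claims along such a sequence.

We use the following fact. If $\Phi_m\to\Phi$ in $C^2$ and $\Phi$ is rational and not constant, then $\exp(2\pi\mathrm i\,\Phi_m/u_m)\to0$ weakly-$*$ in $L^\infty(\B)$. Indeed, $\nabla\Phi\neq0$ almost everywhere, and against a smooth function supported where $\nabla\Phi\ne0$ one integration by parts gives $O(u_m)$.

Let $\varpi(t)$ be the nearest integer to $t$ minus $t$. For $2^{l-1}<|t|<2^l$ we have $e(t)=2^lu\,\varpi(t/(2^lu))$, apart from ties. Since $a$ is not constant, $\B$ is, up to a null set, the union of the open sets $S_l=\{2^{l-1}<a<2^l\}$. By the fact above and Weyl's criterion, $a_m/(2^lu_m)$ becomes uniformly distributed modulo one on $S_l$. Hence
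\[
u_m^{-2}\int_{\B}e(a_m)^2\to\frac1{12}\sum_l4^l|S_l|\ge\frac1{12}\int_{\B}a^2\gtrsim1 .
\]

For the second claim, note that $u_m^{-2}e(a_m)e(b_m)$ is uniformly bounded, so sets of small measure can be ignored. Suppose first that $b$ is not constant. Up to a null set, $\B$ is the union of the sets $S_l\cap\{2^{l'-1}<|b|<2^{l'}\}$. By Lemma \ref{lem:poles}, no non-trivial linear combination of $a$ and $b$ is constant. So on each of these sets the pair $\big(a_m/(2^lu_m),\,b_m/(2^{l'}u_m)\big)$ becomes uniformly distributed modulo one. Since $\varpi$ has mean zero, the claim follows.

Suppose now that $b$ is constant. Then $\nabla b_m\to0$ uniformly, and on each line $b_m$ has a bounded number of intervals of monotonicity. Thus $b_m$, $\fl(b_m)$ and $e(b_m)$ have total variation $o(1)$ on each segment in $\B$, uniformly. On a cube where one partial derivative of $a$ is bounded away from zero, Lemma \ref{lem:parts} with $g=e(b_m)$ bounds the integral by $o(u_m^2)$. Finitely many disjoint cubes of this kind cover $\B$ up to a set of arbitrarily small measure.
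\end{proof}

\begin{proof}[Proof of non-degeneracy in Theorem \ref{th:RN}]
Let $X$ index a maximal set of inner vertices whose patches of cells are pairwise disjoint. Since $D$ is Lipschitz, every point of $D$ is within $O(h)$ of such a vertex. By \eqref{eq:bias} and Lemma \ref{lem:decorrelation}, $e(A_{kk})$ has mean $O(u^2)$ and variance $\asymp u^2$. Let $\eta_k$ be $e(A_{kk})$ normalized to mean zero and variance one. The $\eta_k$ are uniformly bounded and independent, and $\eta_k$ is independent of $\xi_i$ unless $|x_i^0-x_k^0|\lesssim h$.

In an inner row, both $E_{ij}$ and $e(A_{ij})$ lie between the two bounds in \eqref{eq:sandwich}. By \eqref{eq:bias}, the difference of these bounds has mean $O(u^2)$, so $\E|E_{ij}-e(A_{ij})|\lesssim u^2$. Lemma \ref{lem:decorrelation} now gives $\E[\eta_kE_{kk}]\asymp u$, and $\E[\eta_kE_{ij}]=o(u)$ for each of the $O(1)$ other entries that contribute to $\sum_i\E[\eta_k\xi_i]$. This sum is therefore $\gtrsim u$ once $u$ is below a fixed constant. Undoing the scaling replaces $u$ by $s$.
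\end{proof}

\end{document}
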